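# A short proof of Lipschitz continuity and Gateaux differentiability of the best approximation operator in vector-valued Chebyshev approximation on a finite set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a finite set and $G$ a Haar subspace of $C(X,R^k)$. Bartelt and Swetits used the Implicit Function Theorem to show that the best approximation operator onto $G$ is Lipschitz continuous and Gateaux differentiable at $f$ whenever the extreme points of the error form a reference. This note derives both conclusions from one short limit argument, with no Jacobian and no Implicit Function Theorem. The same argument gives their later result that the operator is Lipschitz continuous at every $f$, with a constant depending on $f$. Their density theorem and, for $f\notin G$, their converse theorem are also recovered.

*Keywords:* Chebyshev approximation; Vector-valued approximation; Haar subspace; Lipschitz continuity; Gateaux derivative

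## 1. Introduction

Throughout, $X$ is a finite set, and $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product of $R^k$. The space $C(X,R^k)$ of all functions from $X$ to $R^k$ carries the norm

$$\|f\|:=\max_{x\in X}|f(x)|.$$

Fix a Haar subspace $G$ of dimension $n\geqslant 1$. Each $f$ then has exactly one best approximation $Bf$ from $G$ (Zukhovitskii and Stechkin [13]). The operator $B$ is *Lipschitz continuous at $f$* if there is a constant $L=L(f)$ with

$$\|B(f+u)-Bf\|\leqslant L\|u\|\quad\text{for all }u\in C(X,R^k). \tag{1}$$

It has a *Gateaux derivative at $f$* if the two-sided limit

$$D_fB(\varphi):=\lim_{t\to0}\frac{B(f+t\varphi)-Bf}{t} \tag{2}$$

exists for each $\varphi\in C(X,R^k)$.

For $k=1$ the limit (2) was studied by Kroó [10] and Kolushov [9]. For $k\geqslant2$ the classical route to (1), through strong unicity of order 1, is not available in general, and strong unicity of order 2 gives only a Hölder condition of order $\frac12$ [1].

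Bartelt and Swetits [2, Theorem 16] proved (1) and (2) when the extreme points of $f-Bf$ form a reference. They also proved that such functions are dense [2, Corollary 17], and gave a converse for (2) [2, Theorem 18]. They conjectured that (1) holds at every $f$, verified this for approximation by complex constants [2, Theorem 19], and settled the conjecture in [3]. (That paper is cited here for its statement only; I have not seen its proof.)

The proof of Theorem 16 in [2] writes the optimality conditions as a nonlinear system and shows by a block analysis that its Jacobian is invertible. It then applies the Implicit Function Theorem twice and ends with a covering argument. The proof below instead passes to the limit in the optimality conditions. Every limiting direction of the error lies in a linear space that meets $G$ only in $0$ (Lemma 5). This one fact makes the difference quotients in (2) bounded and, in the case of a reference, gives them a single limit point. The multipliers in the optimality conditions are never solved for, differentiated or estimated. They need only have a convergent subsequence.

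The problem can also be treated as a nonlinear program. In that theory the Implicit Function Theorem method is that of Fiacco [7], and Lipschitz estimates without unique multipliers go back to Robinson [12]; see also [5]. Normalizing a sequence of perturbations and testing the optimality conditions against its limit is a standard device there. In particular, the passage from limiting directions to Lipschitz bounds and derivatives is the idea behind the criteria of King and Rockafellar [8] and Levy [11]. I borrow that idea but use none of those theorems. What is offered here is the direct argument, and no novelty is claimed for the statements.

## 2. Definitions and preliminaries

For $r\in C(X,R^k)$ let $E(r):=\{x\in X:|r(x)|=\|r\|\}$ be its set of extreme points. Sums with no indicated range run over $x\in X$.

**Definition 1** ([13]). Let $m$ be the integer with $mk<n\leqslant(m+1)k$. The subspace $G$ is *Haar* if no nonzero member of $G$ has more than $m$ zeros, and arbitrary values in $R^k$ at any $m$ distinct points can be interpolated from $G$.

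Since $n\leqslant k\operatorname{card}X$, the set $X$ has more than $m$ points. Interpolation at fewer than $m$ points is therefore possible as well.

**Definition 2.** A *weight* for a function $r\neq0$ is a function $\mu:X\to[0,1]$ with $\sum\mu(x)=1$ and $\operatorname{supp}\mu\subseteq E(r)$ such that

$$\sum\mu(x)\langle r(x),g(x)\rangle=0\quad\text{for all }g\in G. \tag{3}$$

The next proposition is classical (cf. [6,13]). Its proof is included to keep the note self-contained.

**Proposition 3.** *Let $r\ne0$.*

(i) *Zero is a best approximation to $r$ if and only if $r$ has a weight.*

(ii) *If $\mu$ is a weight for $r$ and $g\in G$ vanishes on $\operatorname{supp}\mu$, then $g=0$.*

**Proof.** (i) If $\mu$ is a weight, then for $g\in G$,

$$\|r-g\|^2\geqslant\sum\mu(x)|r(x)-g(x)|^2=\|r\|^2+\sum\mu(x)|g(x)|^2, \tag{4}$$

so zero is a best approximation. If there is no weight, then $0$ is outside the convex hull of the functionals $g\mapsto\langle r(x),g(x)\rangle$, $x\in E(r)$, on $G$. By separation, some $g\in G$ has $\langle r(x),g(x)\rangle>0$ on $E(r)$. Then $\|r-tg\|<\|r\|$ for small $t>0$.

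(ii) If $\operatorname{supp}\mu$ had at most $m$ points, some member of $G$ would agree with $r$ there, and (3) would give $\|r\|^2=0$. So $g$ has more than $m$ zeros. □

Uniqueness of best approximations follows from (4) and (ii). Clearly

$$B(h+g)=Bh+g,\qquad B(th)=tBh,\qquad\|Bh\|\leqslant2\|h\|\qquad(g\in G,\ t\in R). \tag{5}$$

The operator $B$ is continuous, because if $h_j\to h$, then $(Bh_j)$ is bounded and each of its limit points is a best approximation to $h$.

**Definition 4** ([2], cf. [4]). Let $r\neq0$ and let $g_1,\dots,g_n$ be a basis of $G$. A set $\{x_1,\dots,x_q\}\subseteq E(r)$ is a *reference* for $r$ if the $q\times n$ matrix $M:=(\langle r(x_i),g_j(x_i)\rangle)$ has rank $q-1$ and $\lambda^TM=0$ for some $\lambda\in R^q$ with positive entries.

Definitions 4 and 5 of [2] are phrased with orthogonal maps $S_i$ satisfying $S_ir(x_i)=\|r\|e_1$. The matrix $(\langle S_ig_j(x_i),e_1\rangle)$ used there equals $M/\|r\|$, so the notion is the same.

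The rank condition says that the left null space of $M$ is a line. Hence *a reference carries exactly one weight, and that weight is positive at each of its points.*

## 3. Main results

Let $r\neq0$, let $\mu$ be a weight for $r$, and let $\operatorname{supp}\mu\subseteq S\subseteq E(r)$. Define $N(\mu,S)$ to be the linear space of all $w\in C(X,R^k)$ such that

(a) $\langle r(x),w(x)\rangle$ is constant on $S$;

(b) $\sum\mu(x)\langle w(x),g(x)\rangle=0$ for every $g\in G$ with $\langle r(x),g(x)\rangle=0$ on $S$.

**Lemma 5.** *Let $r\neq0$.*

(i) *For every pair $(\mu,S)$ as above, $N(\mu,S)\cap G=\{0\}$.*

(ii) *Suppose that $B(r+t_jw_j)=0$, where $0\neq t_j\to0$ and $w_j\to w$. Then $w\in N(\mu,S)$ for some such pair, with $S=E(r+t_jw_j)$ for infinitely many $j$.*

**Proof.** (i) Let $w\in N(\mu,S)\cap G$. By (3), the constant in (a) is $0$. We may therefore take $g=w$ in (b), which gives $\sum\mu(x)|w(x)|^2=0$. By Proposition 3(ii), $w=0$.

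(ii) For large $j$ the function $r_j:=r+t_jw_j$ is nonzero, so it has a weight $\mu_j$. Pass to a subsequence along which $E(r_j)$ is a fixed set $S$ and $\mu_j\to\mu$. Since $r_j\to r$, we have $\operatorname{supp}\mu\subseteq S\subseteq E(r)$, and $\mu$ is a weight for $r$. For $x\in S$,

$$2\langle r(x),w_j(x)\rangle+t_j|w_j(x)|^2=\frac{\|r_j\|^2-\|r\|^2}{t_j}.$$

The right side does not depend on $x$, so letting $j\to\infty$ gives (a). If $g\in G$ and $\langle r(x),g(x)\rangle=0$ on $S$, then

$$0=\sum\mu_j(x)\langle r_j(x),g(x)\rangle=t_j\sum\mu_j(x)\langle w_j(x),g(x)\rangle.$$

Dividing by $t_j$ and letting $j\to\infty$ gives (b). □

The following theorem contains Theorem 16 of [2]. Its first part also contains Theorem 19 of [2] and is the result of [3].

**Theorem 6.** *Let $X$ be finite, let $G$ be a Haar subspace of $C(X,R^k)$, and let $f\in C(X,R^k)$.*

(i) *$B$ is Lipschitz continuous at $f$.*

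(ii) *If $f\in G$, or if $f\notin G$ and $E(f-Bf)$ is a reference for $f-Bf$, then $B$ has a Gateaux derivative at $f$. In the second case $D_fB$ is a linear projection onto $G$ and is a Fréchet derivative.*

**Proof.** Put $r:=f-Bf$. By (5), $Br=0$ and $B(f+u)-Bf=B(r+u)$. If $r=0$, then (5) shows that (1) holds with $L=2$ and that the quotient in (2) equals $B\varphi$ for all $t\neq0$. So assume $r\neq0$.

(i) If (1) fails for every $L$, there are functions $u_j$ with

$$t_j:=\|B(r+u_j)\|>j\|u_j\|.$$

Since $t_j\leqslant2\|r\|+2\|u_j\|$, this forces $u_j\to0$, and then $t_j\to0$ by continuity. The functions

$$w_j:=\frac{u_j-B(r+u_j)}{t_j}$$

satisfy $B(r+t_jw_j)=0$ by (5). As $u_j/t_j\to0$, a subsequence of $(w_j)$ converges to an element of $G$ of norm $1$. This contradicts Lemma 5.

(ii) Since $E(r)$ is a reference, $r$ has only one weight $\lambda$, and its support is all of $E(r)$. So the only pair $(\mu,S)$ is $(\lambda,E(r))$. Write $N:=N(\lambda,E(r))$.

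Let $0\neq t_j\to0$ and $\varphi_j\to\varphi$. By (i), the quotients

$$p_j:=\frac{B(r+t_j\varphi_j)}{t_j}\in G$$

are bounded. If $p$ is a limit point of $(p_j)$, then Lemma 5(ii), applied along a subsequence to $w_j:=\varphi_j-p_j$, gives $\varphi-p\in N$. Since $\varphi$ is arbitrary and $N\cap G=\{0\}$, it follows that

$$C(X,R^k)=G\oplus N,$$

and that $p=P\varphi$, where $P$ is the projection onto $G$ along $N$. The bounded sequence $(p_j)$ thus has $P\varphi$ as its only limit point, so $p_j\to P\varphi$. Taking $\varphi_j=\varphi$ proves (2), with $D_fB=P$.

Finally, given $0\ne u_j\to0$, take $t_j:=\|u_j\|$ and $\varphi_j:=u_j/t_j$. Every subsequence has a further subsequence along which $\varphi_j$ converges, and along it $p_j-P\varphi_j\to0$. Hence $B(f+u)-Bf-Pu=o(\|u\|)$. □

If $G=C(X,R^k)$, then $B$ is the identity. For every other $G$ we recover Corollary 17 of [2], using the same perturbation as in that paper.

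**Corollary 7.** *Let $X$ be finite and let $G$ be a proper Haar subspace of $C(X,R^k)$. The functions $f\notin G$ for which $E(f-Bf)$ is a reference for $f-Bf$ are dense in $C(X,R^k)$. Thus $B$ is both Lipschitz continuous and Gateaux differentiable at each point of a dense set.*

**Proof.** The complement of $G$ is dense, so it suffices to approximate a given $h\notin G$. Put $r:=h-Bh$, and choose a weight $\lambda$ for $r$ whose support $Y$ is minimal.

Let $\nu$ be any real function that vanishes off $Y$ and satisfies (3), and put $s:=\min_Y\nu/\lambda$. Then $\nu-s\lambda$ is nonnegative, satisfies (3), and vanishes at some point of $Y$. By minimality it is identically zero. So the left null space of the matrix $M$ belonging to $Y$ is spanned by $\lambda$, and $Y$ is a reference for $r$.

For $0<\varepsilon<1$ let $r_\varepsilon$ equal $r$ on $Y$ and $(1-\varepsilon)r$ elsewhere. Then $E(r_\varepsilon)=Y$, this set is a reference for $r_\varepsilon$, and $Br_\varepsilon=0$ by Proposition 3(i). The function $f:=Bh+r_\varepsilon$ has the required property, and $\|f-h\|\leqslant\varepsilon\|r\|$. □

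Lemma 5 also gives the converse, Theorem 18 of [2]. The restriction $f\notin G$, implicit there, is needed in view of Theorem 6(ii).

**Theorem 8.** *Let $X$ be finite, let $G$ be a Haar subspace of $C(X,R^k)$, and let $f\notin G$. If $B$ has a Gateaux derivative at $f$, then no proper subset of $E(f-Bf)$ is a reference for $f-Bf$.*

**Proof.** Put $r:=f-Bf$. Suppose that $Y$ is a reference for $r$ and that $y\in E(r)\setminus Y$. Fix a nonzero $g\in G$. Let $\varphi$ vanish off $y$, with $\varphi(y):=g(y)-c\,r(y)$, where $c$ is so large that $\langle r(y),\varphi(y)\rangle<0$. For small $t>0$ the weight carried by $Y$ is also a weight for $r+t\varphi$, so $B(r+t\varphi)=0$. Hence $D_fB(\varphi)=0$.

Now take $t_j:=-1/j$ and $w_j:=\varphi-B(r+t_j\varphi)/t_j$. Then $B(r+t_jw_j)=0$ and $w_j\to\varphi$, so Lemma 5(ii) gives a pair $(\mu,S)$ with $\varphi\in N(\mu,S)$. For $x\in E(r)$,

$$|r(x)+t_jw_j(x)|^2=\|r\|^2-\frac2j\langle r(x),\varphi(x)\rangle+o(1/j).$$

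For large $j$ this is strictly larger at $y$ than at any other point of $E(r)$. Therefore $S=\{y\}$, and $\mu$ is the unit mass at $y$. By (3), $\langle r(y),g(y)\rangle=0$, and then (b) gives

$$0=\langle\varphi(y),g(y)\rangle=|g(y)|^2.$$

So $g$ vanishes on $\operatorname{supp}\mu$, contrary to Proposition 3(ii). □

## References

[1] M. Bartelt, W. Li, Haar theory in vector-valued continuous function spaces, in: C.K. Chui, L.L. Schumaker (Eds.), Approximation Theory VIII, vol. 1, World Scientific, 1995, pp. 39–46.

[2] M. Bartelt, J. Swetits, Lipschitz continuity and Gateaux differentiability of the best approximation operator in vector-valued Chebyshev approximation, J. Approx. Theory 148 (2007) 177–193.

[3] M. Bartelt, J. Swetits, Lipschitz continuity of the best approximation operator in vector-valued Chebyshev approximation, J. Approx. Theory 152 (2008) 161–166.

[4] H.P. Blatt, On strong uniqueness in linear complex Chebyshev approximation, J. Approx. Theory 41 (1984) 159–169.

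[5] J.F. Bonnans, A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, New York, 2000.

[6] F. Deutsch, Best approximation in the space of continuous vector-valued functions, J. Approx. Theory 53 (1988) 112–116.

[7] A.V. Fiacco, Sensitivity analysis for nonlinear programming using penalty methods, Math. Programming 10 (1976) 287–311.

[8] A.J. King, R.T. Rockafellar, Sensitivity analysis for nonsmooth generalized equations, Math. Programming 55 (1992) 193–212.

[9] A.V. Kolushov, Differentiability of the operator of best approximation, Math. Notes Acad. Sci. USSR 29 (1981) 295–306.

[10] A. Kroó, Differential properties of the operator of best approximation, Acta Math. Hungar. 30 (1977) 319–331.

[11] A.B. Levy, Implicit multifunction theorems for the sensitivity analysis of variational conditions, Math. Programming 74 (1996) 333–350.

[12] S.M. Robinson, Generalized equations and their solutions, Part II: Applications to nonlinear programming, Math. Programming Stud. 19 (1982) 200–221.

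[13] S.I. Zukhovitskii, S.B. Stechkin, On approximation of abstract functions with values in Banach space, Dokl. Akad. Nauk SSSR 106 (1956) 773–776.
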